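\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Exclusion Zones of Instant Runoff Voting in Hyperrectangles:\\ A Proof with Two Mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{exclusion zone} of a voting rule is a region of the preference space that contains the winner whenever it contains a candidate. With uniform voters on an interval, the middle two thirds form an exclusion zone of instant runoff voting (IRV). Tomlinson, Ugander, and Kleinberg showed that the situation changes in a hyperrectangle of dimension at least two: with uniform $L_1$ or $L_2$ voters, the only IRV exclusion zone is the whole space. Their proof builds a chain of elections from the center to a corner, with separate vote share calculations for each metric. In this work, we give a short, self-contained proof based on one observation: a candidate who runs against their own images in two perpendicular mirrors finishes last. This remains true after a small perturbation, which leaves no room for a zone to have a boundary. The argument treats all dimensions $d\ge2$ and all side lengths together, and it extends the theorem to uniform $L_p$ voters for every $1\le p<\infty$.
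\end{abstract}

\section{Introduction}

One way to compare voting systems is to ask where in a space of opinions their winners can lie. For voters on a line, Black's Median Voter Theorem~\cite{black} answers this question for Condorcet methods, under which a candidate at the median wins. Instant runoff voting (IRV) can eliminate the median candidate, but it offers a weaker guarantee. Tomlinson, Ugander, and Kleinberg~\cite{moderating} proved that with uniform voters on $[0,1]$, an election with a candidate in $[1/6,5/6]$ also has its winner there. They called a set with this property an \emph{exclusion zone}.

In a second paper~\cite[Theorem~1]{zones}, the same authors showed that no such guarantee holds in a hyperrectangle of dimension $d\ge2$. With uniform voters and either $L_1$ or $L_2$ distance, no proper subset is an IRV exclusion zone. Their proof pushes a zone outward from the center, one election at a time, until it reaches a corner. Most of the work goes into designing these elections and computing their vote shares.

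In this work, we prove the theorem by looking at a single point on the boundary of a supposed zone. Cut the hyperrectangle into four quadrants with two of its planes of symmetry, which we call \emph{mirrors}. A candidate who lies on neither mirror and runs against their two mirror images receives exactly one quadrant of the vote. Each image receives its own quadrant and part of the unoccupied one, so the original candidate finishes strictly last (Figure~\ref{fig:mirrors}). Now stage this election at a boundary point of the zone. Since zones are symmetric in the mirrors, a small perturbation puts the loser inside the zone and both opponents outside it, which is a contradiction.

It remains only to find a boundary point that is off the mirrors, and this takes two one-dimensional elections. We never need to locate a slanted bisector or choose a step size. As a result, one argument covers uniform $L_p$ voters for every $1\le p<\infty$ (Theorem~\ref{thm:main}).

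\section{Related work}

The closest work is the original proof~\cite{zones}, which is the only earlier proof we know of. (We use the numbering of its arXiv version.) It rests on seven lemmas. The Condorcet Chain Lemma reduces the problem to linking a Condorcet winner to a Condorcet loser by a sequence of elections (Lemma~1). These positions are identified as the center and the corners (Lemma~2), and hyperrectangles are reduced to rectangles (Lemma~3). The sequences are then constructed once for $L_1$ (Lemmas~8 and~9) and once for $L_2$ (Lemmas~10 and~11), with lengths that grow with the aspect ratio. Our proof needs none of these steps. On the other hand, it does not exhibit an explicit sequence of elections, as theirs does.

Several of our ingredients do come from these authors. Proposition~\ref{prop:last} is a form of \cite[Proposition~4(b)]{zones}. The tie between mirror images is used in~\cite{zones}, and the familiar squeeze of a central candidate by two flanking ones is used in both~\cite{moderating} and~\cite{zones}. Most importantly, the election in \cite[Lemma~10]{zones} is an instance of our two-mirror configuration. There the candidates lie on the short sides of a rectangle, and their $L_2$ vote shares are computed explicitly. What we add is that the configuration works at every point off the mirrors, for a reason that needs no computation, so that connectedness can replace the chain.

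Exclusion zones have also been studied on graphs, where the main questions are computational~\cite{zones,birmpas}. In particular, Birmpas et al.~\cite{birmpas} give polynomial-time algorithms for planar graphs under deterministic tie-breaking. Like us, they test a zone by asking whether one of its members can be eliminated in the first round by outsiders.

\section{Voting preliminaries}

We use the model of~\cite{zones}, with the origin moved to the center. Fix $d\ge2$ and $1\le p<\infty$. The preference space is a \emph{hyperrectangle}
\[
R=[-a_1,a_1]\times\dots\times[-a_d,a_d],\qquad a_1,\dots,a_d>0,
\]
and the voters are distributed according to the uniform probability measure $\mu$ on $R$. A \emph{candidate configuration} is a finite set $C\subset R$. An \emph{$L_p$ voter} at $w$ prefers candidates $x$ with smaller distance $\|w-x\|_p=(\sum_i|w_i-x_i|^p)^{1/p}$ and votes for the closest one. We write $v(x)$ for the \emph{vote share} of $x$. A voter with several closest candidates divides their vote among them, and the way they do so will not matter. IRV removes a candidate with the smallest vote share, recounts, and continues until one candidate is left.

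Apart from continuity, we need only one property of the distance. If $x$ and $y$ differ only in coordinate $i$, then
\begin{equation}\label{eq:coordinate}
\|w-x\|_p<\|w-y\|_p\quad\Longleftrightarrow\quad|w_i-x_i|<|w_i-y_i|,
\end{equation}
because all other terms in the two sums agree. Let $\sigma_i$ be the reflection that negates coordinate $i$. If $x_i>0$, then by~\eqref{eq:coordinate} a voter $w$ strictly prefers $x$ to $\sigma_ix$ when $w_i>0$, is indifferent when $w_i=0$, and strictly prefers $\sigma_ix$ when $w_i<0$.

\section{Exclusion zones and their properties}

We first recall the definition from~\cite{zones}. It places no regularity assumption on the set, and neither will we.

\begin{definition}
A nonempty set $S\subseteq R$ is an \emph{IRV exclusion zone} if every candidate configuration that meets $S$ has its IRV winner in $S$, under every way of breaking elimination ties. It is \emph{nontrivial} if $S\ne R$.
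\end{definition}

We use the definition only through the following consequence, so only the first round of an election is ever counted.

\begin{proposition}\label{prop:last}
Let $S$ be an IRV exclusion zone and let $C$ have at least two candidates. If a candidate in $S$ has the smallest vote share in $C$, possibly tied, then some other candidate of $C$ is in $S$.
\end{proposition}
\begin{proof}
Eliminate that candidate first. The eventual winner is someone else, and must lie in $S$.
\end{proof}

Next, we show that any coordinate of a point can be made positive without changing whether the point is in the zone.

\begin{lemma}\label{lemma:fold}
Let $S$ be an IRV exclusion zone, let $x\in R$, and let $i$ be a coordinate.
\begin{enumerate}
\item[(a)] $x\in S$ if and only if $\sigma_ix\in S$.
\item[(b)] Suppose $x_i=0$, and let $y$ be $x$ with this coordinate changed to $a_i/2$. Then $x\in S$ if and only if $y\in S$.
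\end{enumerate}
\end{lemma}
\begin{proof}
In each case we read off the vote shares from~\eqref{eq:coordinate} and apply Proposition~\ref{prop:last}.

(a) If $x\ne\sigma_ix$, the configuration $\{x,\sigma_ix\}$ is tied. So if either point is in $S$, both are.

(b) In $\{x,y\}$, the shares are $5/8$ and $3/8$, so $y\in S$ implies $x\in S$. In $\{\sigma_iy,x,y\}$, they are $3/8$, $1/4$, and $3/8$. So $x\in S$ implies that $y$ or $\sigma_iy$ is in $S$, and then $y\in S$ by~(a).
\end{proof}

\section{IRV exclusion zones in hyperrectangles}

Everything so far also holds on an interval. We now use the second dimension, by running a candidate from the quadrant
\[
Q=\{x\in R: x_1>0,\ x_2>0\}
\]
against the two mirror images of a nearby point.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=8mm,y=8mm]
\fill[red!12] (0,0) rectangle (3,2);
\draw[thick] (-3,-2) rectangle (3,2);
\draw[dotted] (-3,0)--(0,0)--(0,-2);
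\draw[dashed] (0,2)--(0,0)--(3,0);
\draw[dashed] (0,0)--(-1.333,-2);
\node[fill=red!70,circle,inner sep=2pt,label=above:$z$] at (1.5,1) {};
\node[fill,circle,inner sep=2pt,label=above:$\sigma_1z$] at (-1.5,1) {};
\node[fill,circle,inner sep=2pt,label=below:$\sigma_2z$] at (1.5,-1) {};
\end{tikzpicture}
\qquad
\begin{tikzpicture}[x=8mm,y=8mm]
\fill[red!12] (0,0) rectangle (3,2);
\draw[thick] (-3,-2) rectangle (3,2);
\draw[dotted] (-3,0)--(0,0)--(0,-2);
\draw[dashed] (0,2)--(0,0)--(3,0);
\draw[dashed] (0,0)--(-1,-1)--(-1,-2);
\node[fill=red!70,circle,inner sep=2pt,label=above:$z$] at (1.5,1) {};
\node[fill,circle,inner sep=2pt,label=above:$\sigma_1z$] at (-1.5,1) {};
\node[fill,circle,inner sep=2pt,label=below:$\sigma_2z$] at (1.5,-1) {};
\end{tikzpicture}
\caption{A candidate $z$ against two mirror images, with $L_2$ voters (left) and $L_1$ voters (right). Dashed lines separate the candidates' supporters. Candidate $z$ receives only the shaded quadrant $Q$, while each opponent receives more than a quadrant.}\label{fig:mirrors}
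\end{figure}

\begin{lemma}[Two-Mirror Lemma]\label{lemma:mirror}
Let $x^{(n)}$ and $y^{(n)}$ be sequences in $Q$ with a common limit $z\in Q$. For all large $n$, the candidate $x^{(n)}$ has the smallest vote share in the configuration $\{x^{(n)},\sigma_1y^{(n)},\sigma_2y^{(n)}\}$.
\end{lemma}
\begin{proof}
First consider the limiting configuration $\{z,\sigma_1z,\sigma_2z\}$. Let $B$ be the set of voters with $w_1<0$ or $w_2<0$. Then $\mu(B)=3/4$, and every voter in $B$ strictly prefers one of the mirror images to $z$.

For $i=1,2$, let $A_i$ be the set of voters who strictly prefer $\sigma_iz$ to both other candidates. A voter with $w_1<0\le w_2$ strictly prefers $\sigma_1z$ to $z$ and weakly prefers $z$ to $\sigma_2z$, and so belongs to $A_1$. These voters have measure $1/4$, and one of them is at $(-a_1/2,0,\dots,0)$. Since $A_1$ is defined by strict inequalities, it contains a small ball around this point, and half of that ball has $w_2<0$. Hence $\mu(A_1)>1/4$. Exchanging the roles of the two coordinates gives $\mu(A_2)>1/4$.

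Now return to the sequences. By continuity of distance, each fixed voter in $A_i$ gives their whole vote to $\sigma_iy^{(n)}$ once $n$ is large enough. Likewise, each fixed voter in $B$ eventually gives nothing to $x^{(n)}$. By Fatou's lemma, for $i=1,2$,
\[
\liminf_{n\to\infty}v(\sigma_iy^{(n)})\ \ge\ \mu(A_i)\ >\ \frac14\ =\ 1-\mu(B)\ \ge\ \limsup_{n\to\infty}v(x^{(n)}).\qedhere
\]
\end{proof}

Applying this lemma at the boundary of a zone gives our main result. The cases $p=1$ and $p=2$ are \cite[Theorem~1]{zones}.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $1\le p<\infty$. With uniform $L_p$ voters over a $d$-dimensional hyperrectangle $R$, the only IRV exclusion zone is $R$ itself.
\end{theorem}
\begin{proof}
Suppose $S$ is a nontrivial exclusion zone, and take one point in $S$ and one in $R\setminus S$. By Lemma~\ref{lemma:fold}, applied to the first two coordinates, we may take both points in $Q$. Since $Q$ is convex, and hence connected, some $z\in Q$ is a limit both of points $x^{(n)}\in Q\cap S$ and of points $y^{(n)}\in Q\setminus S$.

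By Lemma~\ref{lemma:fold}(a), $x^{(n)}$ is the only member of $S$ in the configuration $\{x^{(n)},\sigma_1y^{(n)},\sigma_2y^{(n)}\}$. By Lemma~\ref{lemma:mirror}, it has the smallest vote share when $n$ is large. This contradicts Proposition~\ref{prop:last}.
\end{proof}

\section{Discussion}

Tomlinson, Ugander, and Kleinberg~\cite{zones} suggested that symmetry is the reason hyperrectangles have no nontrivial IRV exclusion zones. Our proof shows how little of that symmetry is used: two mirrors, in any dimension. With the single mirror of an interval, a candidate can only tie with their image, and a small move toward the center turns the tie into a win. A second mirror produces a strict loss, which no sufficiently small move can undo.

The proof also points to the cases that need a different argument. It does not cover $L_\infty$ voters, for whom~\eqref{eq:coordinate} fails. Nor does it apply to every convex region with two perpendicular mirrors, because Lemma~\ref{lemma:fold}(b) needs room to step straight off a mirror. There is no such room at the tip of a rhombus, for example. Finally, in a region with only one mirror, or none, the two-mirror configuration is not available at all. Which such regions have nontrivial IRV exclusion zones, and how much of the space can those zones exclude?

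\end{document}
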